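# Faster Bounds Consistency for the AllDifferent Constraint with Precedences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bessiere, Narodytska, Quimper and Walsh enforce bounds consistency on AllDiffPrec, the conjunction of AllDifferent on $n$ variables with precedence constraints, in $O(n^2)$ time. We give faster deterministic propagators for interval domains on the word RAM. Times are per call, after the precedences have been preprocessed once in polynomial time. Arbitrary precedences take $O(n^2(\log\log n)^2/\log n)$ time. If their transitive closure has $m$ pairs, $O((n+m)\log n)$ time suffices. Orders of bounded width, series-parallel orders and interval orders take time nearly linear in $n$. Assuming the Orthogonal Vectors Hypothesis, a hereditary class of orders admits $O(n^{2-\varepsilon})$ time for some $\varepsilon>0$ exactly when it omits some order of height at most two. We also treat range consistency, and the global cardinality constraint with non-strict precedences.

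## 1 Introduction

A global constraint lets a solver reason about many variables at once. Its propagator may run at every node of the search tree, so the cost of one call matters as much as the pruning. For AllDifferent this cost is low, since bounds consistency takes $O(n\log n)$ time [19, 20].

Bessiere, Narodytska, Quimper and Walsh [5] introduced AllDiffPrec, which also requires given pairs of variables to be ordered. They showed that it prunes more than its parts, and they enforced bounds consistency on it in $O(n^2)$ time, given the successors of each variable. To our knowledge, this is still the best bound. Their algorithm makes a separate pass over the whole instance for each variable.

In this paper, we share the work between these passes. The precedences do not change during search, so we preprocess them once, in polynomial time. On interval domains, a call then costs the following.

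| Precedences | Time per call | |
|---|---|---|
| arbitrary | $O(n^2(\log\log n)^2/\log n)$ | Theorem 3 |
| $m$ pairs in the transitive closure | $O((n+m)\log n)$ | Theorem 1 |
| width $w$ | $O(nw\log n)$ | Theorem 1 |
| interval order | $O(n\log^2 n)$ | Corollary 1 |
| series-parallel order | $O(n\log^3 n)$ | Corollary 1 |
| no induced copy of a fixed $h$-element order of height at most two | $O(n^{2-1/(2h)}\log^2 n)$ | Corollary 1 |

The first bound is $o(n^2)$ for all precedences, but it saves less than a logarithmic factor. We prove that a polynomial saving for arbitrary precedences would refute the Orthogonal Vectors Hypothesis. Under that hypothesis, the last row covers every hereditary class for which a polynomial saving is possible. Finally, we combine precedences with the global cardinality constraint, a direction suggested in [5].

## 2 Formal background

The constraint $\mathrm{AllDiffPrec}([X_1,\dots,X_n],E)$ holds iff the variables take distinct values and $X_i<X_j$ for all $(i,j)\in E$. We assume that $E$ is acyclic. We write $\prec$ for its transitive closure and $m$ for the number of pairs $i\prec j$. We put
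$$S_i=\{j : i\preceq j\},\qquad P_i=\{j : j\preceq i\}.$$
Both sets contain $i$.

A *bound support* is a satisfying assignment in which each variable lies between its lower and upper bound. A constraint is *bounds consistent* (BC) if both bounds of each variable occur in bound supports. It is *range consistent* if every value of each domain does.

We take the domain of $X_j$ to be an integer interval $[a_j,b_j]\subseteq[1,d]$, so bound supports are just solutions. As usual, if domains have holes, a new bound may fall into a hole and cause a further call.

Let $b_i^*$ be the largest value of $X_i$ in a solution. We show how to compute all the $b_i^*$. The smallest values are found in the same way after reversing the values and the order. Shrinking the domains to these extremes removes no solution, so it establishes BC in one pass.

We write $(x,u]$ for $\{x+1,\dots,u\}$. By Hall's theorem, AllDifferent on nonempty intervals is satisfiable iff no interval $(x,u]$ contains more than $u-x$ domains. An interval that contains more is *violated*.

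Our model is the word RAM, with words of $\Omega(\log n)$ bits that can hold a value. The union-find structure behind the $O(n^2)$ bound of [5] uses the same model.

## 3 Some examples

Three kinds of order illustrate how a quadratic transitive closure can have a simple structure.

**Interleaved sequences.** If $w$ instruction streams share a processor, the order is a union of $w$ chains. The least such $w$ is the *width*. A partition into that many chains can be found by bipartite matching.

**Nested tasks.** A *series-parallel* order is built from single elements by disjoint union and by placing one order entirely below another. Rooted forests, such as expression trees, are series-parallel.

**Earlier timetables.** In an *interval order*, each element has an interval on a line, and $i\prec j$ iff the interval of $i$ ends before that of $j$ starts. The sets $S_i\setminus\{i\}$ are then nested.

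## 4 Bounds consistency

Call the bounds *monotone* if $i\prec j$ implies $a_i\le a_j$ and $b_i\le b_j$. Replacing $a_i$ by $\max_{j\in P_i}a_j$ and $b_i$ by $\min_{j\in S_i}b_j$ makes them monotone and loses no solution. The first lemma is classical; see [5, 13].

**Lemma 1.** *If the bounds are monotone, the values of any assignment within the bounds can be permuted so that they stay within the bounds and $X_i\le X_j$ whenever $i\prec j$. In particular, AllDiffPrec is satisfiable iff AllDifferent is.*

**Proof:** If $i\prec j$ and $X_i>X_j$, then $a_i\le a_j\le X_j<X_i\le b_i\le b_j$, so we may swap the two values. Number the variables along a linear extension of $\prec$. Each swap increases $\sum_k kX_k$, so the process ends. □

For a set $S$ of indices, let
$$N_S(x,u)=|\{j : b_j\le u \text{ and } (a_j>x \text{ or } j\in S)\}|.$$
Thus $N_\emptyset(x,u)$ counts the domains inside $(x,u]$. We say that $x\in[0,b_i-1]$ *blocks* $i$ if
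$$N_{S_i}(x,u)>u-x\quad\text{for some }u\in[b_i,d].$$
The next lemma restates the interval conditions of [5] in the form we need.

**Lemma 2.** *Suppose that the bounds are monotone and the constraint is satisfiable. Then $b_i^*$ is the least $x$ that blocks $i$, or $b_i$ if there is none.*

**Proof:** Let $v\le b_i$. *Raising $S_i$ to $v$* means replacing $a_j$ by $\max(a_j,v)$ for all $j\in S_i$. This keeps exactly the solutions with $X_i\ge v$. The domains stay nonempty and the bounds stay monotone. By Lemma 1, $v\le b_i^*$ iff no interval is now violated.

If $x\ge v$ or $u<b_i$, the number of domains inside $(x,u]$ is unchanged. Otherwise it becomes $N_{S_i}(x,u)$. Hence $v\le b_i^*$ iff no $x<v$ blocks $i$. □

**Example 1.** Let $X_1\in[1,4]$, $X_2\in[1,5]$ and $X_3,X_4\in[3,5]$, with $X_1<X_2$. Then $N_{S_1}(2,5)=4>3$, so $x=2$ blocks the first variable. Neither $x=0$ nor $x=1$ does, so $b_1^*=2$.

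**Lemma 3.** *Given a satisfiable instance with monotone bounds, computing all $b_i^*$ reduces in $O(n\log n)$ time to the same problem with the same order and $d=n$.*

**Proof:** Sort the upper bounds as $b_{(1)}\le\dots\le b_{(n)}$. Put $z_{n+1}=\infty$ and $z_k=\min(b_{(k)},z_{k+1}-1)$, and let $Z=\{z_1,\dots,z_n\}$.

We claim that, whatever the lower bounds, a satisfiable AllDifferent constraint with these upper bounds has a solution that uses exactly $Z$. Take a solution of maximum sum, with values $t_1<\dots<t_n$, and put $t_{n+1}=\infty$. Clearly $t_k\le\min(b_{(k)},t_{k+1}-1)$. If $t_k+1$ is unused, no variable can move up to it. The $k$ variables with values at most $t_k$ then have upper bounds at most $t_k$, so $b_{(k)}\le t_k$. In either case $t_k=\min(b_{(k)},t_{k+1}-1)$, which proves the claim.

Apply the claim and Lemma 1 after raising $S_i$ to $b_i^*$. We see that $b_i^*$ is attained by a solution within $Z$. So we may intersect all domains with $Z$ and rename $z_k$ as $k$. The bounds remain monotone. □

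Each call of our AllDiffPrec propagators starts in the same way. We make the bounds monotone, test AllDifferent for satisfiability in $O(n\log n)$ time, and apply Lemma 3. It remains to find the least blocking value for each variable.

## 5 Faster bounds consistency algorithms

Give variable $j$ the *key* $d+1$ if $j\in S$, and the key $a_j$ otherwise. Then $N_S(x,u)$ counts the variables with key above $x$ and upper bound at most $u$. Moving from one set $S_i$ to another only changes keys. We first show that a change of key is cheap.

**Lemma 4.** *Let $L$ and $R$ be nonempty integer intervals, with integer functions $p$ on $L$ and $q$ on $R$. Let $J$ be a set of items, each with a fixed integer $b_j\le\max R$ and an integer key $k_j$. For $x\in L$, put*
$$f(x)=p(x)+\max_{u\in R}\bigl(|\{j\in J: k_j>x,\ b_j\le u\}|-q(u)\bigr).$$
*Let $s=|J|+|L|+|R|$. After $O(s\log s)$ initialization time, we can change a key, or find the least $x$ with $f(x)>\theta$ for a given $\theta$, in $O(\log s)$ time.*

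**Proof:** Let $q_0=\min_R q$. For $A\subseteq J$, let $A(u)=|\{j\in A:b_j\le u\}|$. Call $A$ independent if $A(u)\le q(u)-q_0$ for all $u\in R$. These are capacities on nested sets, so they define a matroid. Moreover,
$$|A|-\operatorname{rank}(A)=\max_{u\in R}\bigl(A(u)-q(u)+q_0\bigr).$$
Indeed, the right side is nonnegative, and at least that many items must be removed to make $A$ independent. Removing that many with the smallest $b_j$ suffices.

We maintain a basis $B$ of maximum total key. By the greedy property of matroids, $B$ contains a basis of $\{j:k_j>x\}$ for every $x$. Therefore
$$f(x)=p(x)-q_0+|\{j\notin B:k_j>x\}|. \tag{1}$$

**One exchange suffices.** Suppose that the key of $e$ changes. Divide the bases into those that contain $e$ and those that do not. Within each class all weights change equally, so $B$ remains best in its class.

Let $B'$ be best in the other class, if that class is nonempty. The symmetric exchange property [8] lets us exchange $e$ with one other item between $B$ and $B'$ so that both results are bases. The basis obtained from $B'$ lies in the class of $B$, so it weighs no more than $B$. The basis obtained from $B$ therefore weighs at least as much as $B'$. Hence we need only find the best single exchange involving $e$, and make it if it increases the weight.

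**Finding the exchange.** Call $u\in R$ *tight* if $B(u)=q(u)-q_0$. For $j\in B$ and $j'\notin B$, the set $B-j+j'$ is a basis iff no tight $u$ satisfies $b_{j'}\le u<b_j$. This gives two cases.

- If $e\notin B$, find the first tight $u\ge b_e$, which exists because $B$ is maximal. The best item to remove has least key among the $j\in B$ with $b_j\le u$.
- If $e\in B$, find the last tight $u<b_e$, taking $u=-\infty$ if there is none. The best item to insert has greatest key among the $j\notin B$ with $b_j>u$.

If there is no such item, $B$ does not change.

**Complexity.** We use three segment trees. The first stores the slacks $q(u)-q_0-B(u)$, and supports range addition and searches for zeros. The second lists the items by $b_j$, and returns for any range the least key in $B$ and the greatest key outside $B$. The third stores $f$, and supports range addition and the search for the first entry above $\theta$. By (1), each update or query takes $O(1)$ tree operations. The greedy algorithm builds the initial basis with $O(s)$ such operations after sorting. □

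### 5.1 Sparse and narrow orders

**Theorem 1.** *Given the sets $S_i$ and $P_i$ as lists, BC can be enforced on AllDiffPrec in $O((n+m)\log n)$ time. After polynomial preprocessing of an order of width $w$, it can be enforced in $O(nw\log n)$ time.*

**Proof:** Suppose that the initial steps have been done, so $d=n$. Use Lemma 4 with $L=[0,n-1]$, $R=[0,n]$, $p(x)=x$ and $q(u)=u$. The items are the variables, together with one dummy item with upper bound $t$ for each $t\in[1,n]$.

To process $i$, give the variables the keys for $S=S_i$. Give dummy $t$ the key $n+1$ if $t<b_i$, and the key $0$ otherwise. Then
$$f(x)=\max_{0\le u\le n}\bigl(x+N_{S_i}(x,u)+\min(u,b_i-1)-u\bigr).$$
Let $x<b_i$. A term with $u<b_i$ is at most $x+N_\emptyset(x,b_i-1)\le b_i-1$. A term with $u\ge b_i$ exceeds $b_i-1$ iff $N_{S_i}(x,u)>u-x$. So $x$ blocks $i$ iff $f(x)>b_i-1$, and one query determines $b_i^*$.

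For the first bound, process the variables by increasing $b_i$. Each dummy changes its key at most once. Setting and restoring the keys of all the $S_i$ takes $2(n+m)$ changes. A scan of the lists makes the bounds monotone at the start.

For the second bound, process each of $w$ chains from bottom to top. Along a chain, $S_i$ shrinks and $b_i$ does not decrease. With the differences between consecutive sets precomputed, a chain costs $O(n)$ key changes. To make the bounds monotone, we run through the same sets with a heap of their upper bounds, and likewise through the $P_i$ with a heap of lower bounds. □

### 5.2 Structured orders

A *tour* of a family of sets is a sequence of single insertions and deletions that starts from $\emptyset$ and passes through every set of the family. Let $\tau$ be the length of a shortest tour of the $S_i$ plus the length of a shortest tour of the $P_i$. Note that $\tau\ge n$.

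In preprocessing, we compute a minimum spanning tree of each family together with $\emptyset$, under the distance $|A\,\triangle\,B|$. Any tour gives a spanning path of no greater weight. So walking around the two trees gives tours of total length at most $2\tau$.

Along a tour, $b_i$ may jump back and forth, which makes the dummy items too expensive. The next lemma avoids them. We state it for general $p$ and $q$, for use in Section 8.

**Lemma 5.** *Let the bounds be monotone and the domains nonempty. Let $p,q$ be integer functions on $[0,d]$ with $p(x)+N_\emptyset(x,u)\le q(u)$ for all $x<u$. Given a tour of the $S_i$ of length $t$, we can find for every $i$ the least $x<b_i$, if any, such that*
$$p(x)+N_{S_i}(x,u)>q(u)\quad\text{for some }u\in[b_i,d], \tag{2}$$
*in total time $O((t+d)\log^2(n+d))$.*

**Proof:** Build a balanced binary tree with leaves $0,\dots,d$. At each internal node, let $L$ and $R$ be the leaves of its left and right subtrees. Keep there the structure of Lemma 4 for $J=\{j:b_j\in L\cup R\}$. Each variable belongs to $O(\log(d+1))$ structures. We follow the tour and update the keys in all of them.

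When the current set is $S_i$, consider an ancestor of leaf $b_i$, and take $x\in L$ and $u\in R$. We claim that every $j$ counted by $N_{S_i}(x,u)$ lies in $J$. Certainly $b_j\le\max R$. If $b_j<\min L$, then $a_j\le b_j<x$. Also $b_j<b_i$, so $j\notin S_i$ by monotonicity. Such a $j$ is not counted, which proves the claim. At this node, therefore,
$$f(x)=p(x)+\max_{u\in R}\bigl(N_{S_i}(x,u)-q(u)\bigr).$$

We query every ancestor of $b_i$ with $\theta=0$, and keep the least answer below $b_i$. The witness $u$ of such an answer has $u\ge b_i$, since otherwise $N_{S_i}(x,u)=N_\emptyset(x,u)$, contrary to the hypothesis. So the answer satisfies (2). Conversely, if $x<b_i\le u$ satisfy (2), the lowest common ancestor of $x$ and $u$ is an ancestor of $b_i$. Its query returns at most $x$.

Initialization takes $O((n+d)\log^2(n+d))$ time. Each step of the tour, and the queries for each $i$, take $O(\log^2(n+d))$ time. Finally, $t\ge n$. □

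**Theorem 2.** *After polynomial preprocessing of the order, BC can be enforced on AllDiffPrec in $O(\tau\log^2 n)$ time.*

**Proof:** Make the bounds monotone by following the two tours with a heap. Test satisfiability and reduce to $d=n$. Then apply Lemma 5 with $p(x)=x$ and $q(u)=u$, and read off the $b_i^*$ by Lemma 2. □

An order has *height at most two* if it has no chain of three elements.

**Corollary 1.** *After polynomial preprocessing, the time per call is*

1. *$O(n\log^2 n)$ for interval orders;*
2. *$O(n\log^3 n)$ for series-parallel orders;*
3. *$O(n^{2-1/(2h)}\log^2 n)$ for orders with no induced copy of $H$, where $H$ is a fixed order of height at most two with $h$ elements.*

**Proof:** We bound the tour of the $S_i$. Reversing the order, and $H$ with it, gives the same bound for the $P_i$.

**Case 1.** Pass through the nested sets $S_i\setminus\{i\}$ in increasing order. At each one, insert $i$ and delete it again. This takes at most $3n$ steps.

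**Case 2.** We build recursively a tour that ends with all elements present. If $A$ lies below $B$, we tour $B$ and then tour $A$ with $B$ present. For a disjoint union with $|A|\le|B|$, we tour $A$, delete $A$, tour $B$, and insert $A$. This adds $2|A|$ steps. An element is on the smaller side at most $\log_2 n$ times, so the length is $O(n\log n)$.

**Case 3.** We first show that the $S_i$ have VC-dimension below $k=2h$. Suppose that $|T|=k$ and every subset of $T$ has the form $S_i\cap T$. Then $T$ is an antichain, since every singleton has this form.

Represent the non-minimal elements of $H$ by distinct elements of $T$. Reserve two further elements of $T$ for each minimal element $y$ of $H$. Choose $i_y$ so that $S_{i_y}\cap T$ consists of these two elements and the representatives of the successors of $y$. The reserved elements make the $i_y$ distinct and pairwise incomparable. No $t\in T$ has $t\preceq i_y$, as $t$ would then lie below another element of $T$. So we have an induced copy of $H$, a contradiction.

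We now use the spanning tree argument of [10], with Haussler's packing theorem [15]. The theorem says that a family of subsets of an $n$-set, with VC-dimension at most $k$ and pairwise distances at least $\delta$, has $O_k((n/\delta)^k)$ members. So among any $r\ge2$ of the $S_i$, two are at distance $O(nr^{-1/k})$. Join them, discard one, and repeat. This gives a spanning tree, and hence a tour, of length $O(\sum_{r\le n}nr^{-1/k})=O(n^{2-1/k})$. □

## 6 Bounds consistency for arbitrary precedences

For a general order, $\tau$ may be quadratic. We instead search a matrix for each variable, and handle a small block of the matrix in constant time.

**Theorem 3.** *Given the sets $S_i$ and $P_i$ as packed bit vectors, BC can be enforced on AllDiffPrec in $O(n^2(\log\log n)^2/\log n)$ time.*

**Proof:** To make the upper bounds monotone, take the indices $j$ by increasing $b_j$. Give the bound $b_j$ to those members of $P_j$ that have not yet received one. With bit vectors this takes $O(n^2/\log n)$ time, and the lower bounds are symmetric. Test satisfiability and reduce to $d=n$. We may assume that $n$ is large.

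**The matrix.** We form two words of length $2n$. For $t=1,\dots,n$, the *row word* lists the variables with $a_j=t$ and then the value $t$. The *column word* lists the value $t$ and then the variables with $b_j=t$. Let $r_j$ and $c_j$ be the positions of variable $j$ in the two words. Let $x(r)$ be the number of values among the first $r$ symbols of the row word, and define $u(c)$ likewise for the column word. For $0\le r,c\le 2n$, put
$$M_i(r,c)=u(c)-x(r)-|\{j:c_j\le c\text{ and }(r_j>r\text{ or }j\in S_i)\}|.$$

Among the rows with $x(r)=x$, the first is entrywise smallest. Among the columns with $u(c)=u$, the last is entrywise smallest. They meet in the entry $u-x-N_{S_i}(x,u)$. Call row $r$ *active* if $x(r)<b_i$, and column $c$ active if $u(c)\ge b_i$. By Lemma 2, $b_i^*=x(r)$ for the first active row $r$ with a negative entry in an active column. If there is no such row, $b_i^*=b_i$.

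For $r<r'$ and $c<c'$ we have
$$M_i(r,c)+M_i(r',c')\ge M_i(r,c')+M_i(r',c), \tag{3}$$
because the difference counts the $j\notin S_i$ with $r<r_j\le r'$ and $c<c_j\le c'$.

**Blocks.** Let $g=\lfloor\eta\log n/\log\log n\rfloor$ for a small constant $\eta>0$. Block $(\alpha,\beta)$ consists of the entries with $\alpha g\le r<(\alpha+1)g$ and $\beta g\le c<(\beta+1)g$. Its *corner* is $(\alpha g,\beta g)$. There are $K=O(n/g)$ block rows and as many block columns.

Neighbouring entries differ as follows.

- Going from row $r-1$ to row $r$ subtracts 1 if symbol $r$ is a value. If it is a variable $j$, the step adds 1 when $j\notin S_i$ and $c_j\le c$, and adds 0 otherwise.
- Going from column $c-1$ to column $c$ adds 1 if symbol $c$ is a value. If it is a variable $j$, the step subtracts 1 when $j\in S_i$ or $r_j>r$, and subtracts 0 otherwise.

The *shape* of a block records which of its at most $2g$ row and column symbols are variables. For each such variable, it also records whether its position in the other word is before the block, after it, or at a given offset inside it. A shape has $O(g\log g)$ bits and does not depend on $i$. All shapes are computed in $O(K^2g)$ time.

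The shape, together with the at most $2g$ bits that say which of these variables lie in $S_i$, determines all entries of the block relative to its corner. We tabulate the relative minimum for every shape, every choice of the bits and every subrectangle. For small $\eta$ the table has $2^{O(g\log g)}\le\sqrt n$ entries, and it is built in $O(n)$ time. So, given the corner entry and the bits, we get the minimum of any subrectangle of a block in $O(1)$ time.

**Corners.** We have $M_i(\alpha g,\beta g)=M^0(\alpha,\beta)-C_i(\alpha,\beta)$, where $M^0$ does not depend on $i$ and
$$C_i(\alpha,\beta)=|\{j\in S_i:r_j\le\alpha g,\ c_j\le\beta g\}|.$$
Prefix sums give a table of $M^0$ in $O(n+K^2)$ time. We show how to update $C_i$ in $O(\sqrt D)$ time when $\alpha$ changes by $D\ge1$. Changes of $\beta$ are symmetric.

The *scales* are those of the numbers $1,2,4,16,256,\dots$ that are at most $K$, where from 2 onwards each is squared to give the next. There are $O(\log\log n)$ scales. A *strip* of scale $s$ is an interval $(ks,(k+1)s]$. It holds the variables with $ksg<r_j\le(k+1)sg$.

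For each scale, sort the variables by strip and then by $c_j$. Store the bit vector of $S_i$ in this order, with prefix counts every $\Theta(\log n)$ bits. The variables of one strip with $c_j\le\beta g$ form a contiguous range. Its ends do not depend on $i$, and all such ends are tabulated in $O(n+K^2)$ time per scale. With a table for counting ones, we can count the members of $S_i$ in such a range in $O(1)$ time.

Partition $(\alpha,\alpha+D]$ into maximal strips. At most $\min(2s,D/s)$ of them have scale $s$. The scales are distinct powers of two, so there are $O(\sqrt D)$ strips in all. Their counts add up to $C_i(\alpha+D,\beta)-C_i(\alpha,\beta)$, as required.

**Bit vectors.** We need every $S_i$ in $O(\log\log n)$ arrangements. There are two for each scale, and one for each of the two words, with zeros at the values. No arrangement depends on $i$.

For each arrangement, we list the vectors $P_j$ in the required order, with zero vectors at the values, and transpose the resulting bit matrix. This is correct because $j\in S_i$ iff $i\in P_j$. A tile of $\ell\times\ell$ bits with $\ell=\Theta(\log n)$ is transposed with $O(\ell\log\ell)$ word operations [16]. All arrangements together take $O(n^2(\log\log n)^2/\log n)$ time.

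**Searching.** Fix $i$. Form the matrix whose entries are the minima of the nonempty active parts of the blocks. It also satisfies (3): apply (3) to the positions of the two minima on the left side. With its columns reversed, it is a Monge matrix. The SMAWK algorithm [2] therefore finds all its row minima. We must bound the cost of moving between the corners that it visits.

At recursion depth $t$, the algorithm keeps every $2^t$-th row and receives $O(K/2^t)$ columns. It makes two passes, each with $O(K/2^t)$ evaluations.

The first pass scans the columns in order and keeps a stack of surviving columns. When the stack has height $k$, it compares the new column with the top column in the $k$-th kept row. We store the relevant entry of a column when it is pushed, so all evaluations are in the new column. Consecutive evaluations then lie in the same or adjacent kept rows. The total distance travelled, measured in blocks, is $O(K)$.

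The second pass follows the recursive call. For each remaining row, it scans the surviving columns between the minima of the neighbouring rows. This is a monotone path, so the distance is again $O(K)$. Moving to the start of either pass adds a distance of $O(K)$.

A move of distance $D$ followed by an evaluation costs $O(1+\sqrt D)$. By the Cauchy–Schwarz inequality, depth $t$ costs
$$O\bigl(K/2^t+\sqrt{(K/2^t)\,K}\bigr)=O(K/2^{t/2}).$$
The sum over all depths is $O(K)$.

If some block row has a negative minimum, take the first one. We find its first negative active row by binary search on prefixes of its rows. Each test scans the block row with subrectangle lookups in $O(K)$ time.

**Complexity.** The searches take $O(nK\log g)$ time in total. This and all the earlier steps are within $O(n^2(\log\log n)^2/\log n)$. □

## 7 Limits to faster propagation

In the Orthogonal Vectors problem we are given two lists of $\nu$ vectors in $\{0,1\}^{\lceil c\log\nu\rceil}$. We ask whether a vector of the first list is orthogonal to a vector of the second. The Orthogonal Vectors Hypothesis (OVH) says that for every $\varepsilon>0$ there is a $c$ for which this cannot be decided in $O(\nu^{2-\varepsilon})$ time. It follows from the Strong Exponential Time Hypothesis [23].

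**Theorem 4.** *Assume OVH, and let $\varepsilon>0$. No algorithm enforces BC on AllDiffPrec in $O(n^{2-\varepsilon})$ time per call after polynomial preprocessing of the order. This holds even for orders of height at most two.*

**Proof:** Suppose that such an algorithm exists, with $\varepsilon\le1$ and preprocessing time $O(n^\gamma)$, where $\gamma\ge3$. Split both lists into groups of $s=\lceil\nu^{1/(4\gamma)}\rceil$ vectors, repeating vectors if necessary. Split the coordinates into $k$ pieces of at most $(\varepsilon/4)\log_2 s$ coordinates each. For fixed $c$, we have $k=O(1)$.

**The order.** We build and preprocess one order for each group of the first list. It has a lower variable $X_\alpha$ for each vector $\alpha$ of the group. It has two upper variables $Y_{t,h,\pi}$ and $Z_{t,h,\pi}$ for each $t\in[1,s]$, each piece $h$, and each 0/1 pattern $\pi$ on that piece. We post $X_\alpha<Y_{t,h,\pi}$ if $\alpha$ is orthogonal to $\pi$ on piece $h$. Otherwise we post $X_\alpha<Z_{t,h,\pi}$. There are $n=O(s^{1+\varepsilon/4})$ variables.

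**The domains.** We make one call for each group $\beta_1,\dots,\beta_s$ of the second list. An upper variable with indices $t,h,\pi$ is *selected* if $\pi$ is the restriction of $\beta_t$ to piece $h$. All lower bounds are 1. The upper bound is

- $n$ for a lower variable;
- $n+kt-1$ for a selected $Y_{t,h,\pi}$;
- $n+kt$ for a selected $Z_{t,h,\pi}$;
- $2n+ks$ for an unselected upper variable.

Any linear extension on the values $1,\dots,n$ is a solution. Each $X_\alpha$ has exactly $k$ selected successors for each index $t$. We claim that $X_\alpha=n$ has a support iff $\alpha$ is orthogonal to no $\beta_t$.

If $\alpha$ is orthogonal to $\beta_t$, all its selected successors with index $t$ are $Y$ variables. So $X_\alpha$ has $kt$ successors with upper bound at most $n+kt-1$. This forces $X_\alpha<n$.

Otherwise, for each $t$, at least one of these $k$ successors is a $Z$ variable. Set $X_\alpha=n$. Place its selected successors with index $t$ in $(n+k(t-1),n+kt]$, with a $Z$ variable last. Place its unselected successors in $(n+ks,2n+ks]$. Place all other variables in $[1,n-1]$, with the lower variables first. This is a solution, which proves the claim.

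**Complexity.** An orthogonal pair exists iff some call reduces the upper bound of some $X_\alpha$. The total time is
$$O\bigl((\nu/s)\,n^\gamma+(\nu/s)^2n^{2-\varepsilon}\bigr)=O\bigl(\nu^{3/2}+\nu^2s^{-\varepsilon/2}\bigr)=O\bigl(\nu^{2-\varepsilon/(8\gamma)}\bigr).$$
The exponent does not depend on $c$, which contradicts OVH. □

A class of orders is *hereditary* if it is closed under isomorphism and under taking induced suborders. Corollary 1 and Theorem 4 classify all such classes.

**Corollary 2.** *Assume OVH. A hereditary class of orders admits a BC propagator with polynomial preprocessing and $O(n^{2-\varepsilon})$ time per call, for some $\varepsilon>0$, iff it omits some order of height at most two. The "if" direction does not need OVH.*

## 8 Range consistency and cardinality constraints

Once the bounds are consistent, the precedences cause no further pruning.

**Theorem 5.** *If AllDiffPrec is BC, then $X_i=v$ has a bound support on AllDiffPrec iff it has one on AllDifferent. Hence range consistency needs only one further call to a range consistency propagator for AllDifferent, such as that of [17].*

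**Proof:** One direction is immediate. Suppose that $X_i=v$ has a bound support on AllDifferent. BC implies that the bounds are monotone. Raise $S_i$ to $v$, and replace $b_j$ by $\min(b_j,v)$ for all $j\in P_i$. This fixes $X_i=v$ and keeps the bounds monotone. By Lemma 1, it suffices to show that no interval $I$ is now violated.

Suppose first that the domain of some $j\succ i$ has newly come to lie inside $I$. In the original bounds, $a_j<\min I$ and $b_i\le b_j\le\max I$. Every $k\prec i$ has $a_k\le a_j<\min I$. So lowering the upper bounds has not affected which domains lie inside $I$. Raising $S_i$ to $v\le b_i^*$ does not by itself violate $I$, so $I$ is not violated. The case of some $j\prec i$ is symmetric.

In the remaining case, only the domain of $X_i$ can be new in $I$. The bound support on AllDifferent then shows that $I$ is not violated. □

The global cardinality constraint requires each value $v\in[1,d]$ to be taken between $\lambda_v$ and $\mu_v$ times, for given integers $0\le\lambda_v\le\mu_v$. With strict precedences, even finding a bound support is NP-hard, since the problem includes scheduling unit jobs with precedences on parallel machines [22]. We therefore require $X_i\le X_j$ for $(i,j)\in E$. AllDiffPrec is the case $\lambda_v=0$, $\mu_v=1$.

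**Theorem 6.** *After polynomial preprocessing of the order, BC can be enforced on the global cardinality constraint with fixed cardinality bounds and acyclic non-strict precedences in $O((\tau+d)\log^2(n+d))$ time.*

**Proof:** Make the bounds monotone as in Theorem 2, and fail if a domain becomes empty. Lemma 1 preserves the number of occurrences of each value. So for $v\le b_i$, we have $v\le b_i^*$ iff the cardinality constraint alone is satisfiable after raising $S_i$ to $v$.

Write $\lambda(W)$ and $\mu(W)$ for sums over a set $W$ of values. The cardinality constraint is satisfiable iff every $W$ contains at most $\mu(W)$ domains and meets at least $\lambda(W)$ domains [21].

For interval domains, the first condition need only be checked on intervals. Suppose that it holds before the raising. As in Lemma 2, it fails afterwards iff (2) holds for some $x<v$, with $p(x)=\mu((0,x])$ and $q(u)=\mu((0,u])$.

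For the second condition, put $\Lambda(x)=\lambda((0,x])$. Give the interval $(x,u]$ the score $N_\emptyset(x,u)-\Lambda(u)+\Lambda(x)$. Passing to the complement of $W$, the condition says that every family of disjoint intervals has total score at most $n-\Lambda(d)$. Let $F(x)$ and $G(u)$ be the best total scores of families inside $(0,x]$ and $(u,d]$, before any raising. The empty family is allowed.

Raising $S_i$ to $v$ changes only the scores of intervals with $x<v$ and $u\ge b_i$. These all contain $b_i$, so a family includes at most one of them. If the condition holds before the raising, it therefore fails afterwards iff (2) holds for some $x<v$, with
$$p(x)=F(x)+\Lambda(x),\qquad q(u)=n-\Lambda(d)+\Lambda(u)-G(u).$$

To compute $F$, use $F(0)=0$ and
$$F(u)=\max\Bigl(F(u-1),\ \max_{x<u}\bigl(F(x)+\Lambda(x)+N_\emptyset(x,u)\bigr)-\Lambda(u)\Bigr).$$
We sweep over $u$ with a segment tree on $x$. When $u$ reaches $b_j$, we add 1 at all $x<a_j$. This takes $O((n+d)\log(n+d))$ time, and $G$ is symmetric. A sweep of the same kind checks the first condition on the unraised instance. The second holds there iff $F(d)\le n-\Lambda(d)$.

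If either check fails, there is no solution. Otherwise both pairs $(p,q)$ satisfy the hypothesis of Lemma 5. We apply that lemma twice, and $b_i^*$ is the least of $b_i$ and the answers obtained. □

## 9 Other related work

The closest work is [5], whose interval conditions are the starting point of all our algorithms. Godet [14] returned to AllDiffPrec and gave further filtering algorithms, including one for range consistency. Related rules for tightening deadlines appear in scheduling, in the work of Garey and Johnson [12] and of Leung, Palem and Pnueli [18]. Carlier, Hanen and Munier-Kordon [9] relate these two approaches. We know of no $o(n^2)$ bound for the present problem from this line of work.

Our data structures adapt known techniques. The basis maintained in Lemma 4 plays the same role as a partially retroactive priority queue [11]. A binary tree over the values, as in Lemma 5, is also used for dynamic matching in convex bipartite graphs [7]. Theorem 3 combines matrix searching [2] with the tabulation method of [4].

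Light spanning trees of set systems come from range searching [10]. They were applied to matrix products by Björklund and Lingas [6], and to matrix-vector products of bounded VC-dimension by Anand, van den Brand and McCarty [3]. In those applications a sum is carried along the tree, whereas we carry all the Hall conditions. Using small groups to absorb polynomial preprocessing, as in Theorem 4, is a standard device in conditional lower bounds; see [1].

## 10 Conclusions

On interval domains, once the order has been preprocessed, bounds consistency on AllDiffPrec takes $o(n^2)$ time for all precedences. It also takes time nearly linear in the size of the transitive closure, and nearly linear in $n$ for several common kinds of order. Under OVH, we have identified the hereditary classes that allow a polynomial improvement on $n^2$. The tour-based algorithm extends to the global cardinality constraint with non-strict precedences.

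We leave open whether $O(n+m)$ time is possible once the bounds are sorted, and whether similar bounds hold for the inter-distance constraint with precedences. We have not evaluated the algorithms experimentally.
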